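# Exact Sensor Conditions for Power Oscillation Damping with Arbitrarily Small Disturbance Amplification in Linearized Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-machine power system, linear damping control from local frequency is known to amplify some load disturbances. We determine what remains of this limitation for nonlinear and time-varying controllers. The plant is any known linear model with one actuator, a simple undamped mode, an unknown initial state and a finite list of disturbance channels. One channel is active, with an arbitrary bounded waveform. While the uncontrolled state stays within a given bound, the output energy may exceed its uncontrolled value by at most $\varepsilon$.

Small oscillations can be damped under this requirement if and only if no channel admits a motion at the modal frequency that appears in the output but not in the measurement. If such a motion exists only at other points of the closed right half-plane, the optimal damping time is of order $\ln(1/\varepsilon)$, while linear controllers need at least order $1/\varepsilon$. In a lossless swing network whose mode shape has no zero entry, $k$ generic frequency measurements are necessary and sufficient against disturbances at any $k$ machines. For output peaks, a trade-off remains if such a motion grows exponentially. For the linearized two-machine system, starting at rest with exact measurements and unlimited input, one local controller extinguishes the oscillation without increasing the energy or the peak of the rotor angle difference under any single-machine disturbance.

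## I. Introduction

Whether power oscillation damping (POD) needs wide-area measurements is a question of practical importance, since communication adds cost and new ways to fail. Studies for the Pacific DC Intertie found that local frequency feedback damps well but can worsen the first swing [2]. The controller that was built uses wide-area signals [3].

Björk, Obradović, Harnefors and Johansson [1] explained this with a two-machine model. They showed that a linear time-invariant controller using the local phase angle can attenuate disturbances from both machines only between two zero frequencies, and that a Bode integral forces amplification elsewhere. They concluded that damping costs transient performance whatever the design method. They left multi-machine systems and other sensors for future work, and noted the difficulty of connecting pole-zero separation to performance limits.

Bode-type limitations are treated in [4], and extend to general causal controllers in an entropy or spectral sense [5]. For power systems, [6] traces right half-plane (RHP) zeros to voltage regulators, and [7] studies exact disturbance decoupling. It is shown in [8] that, at some forcing frequency, a single actuator away from the source cannot reduce one nodal amplitude without raising another. According to [9], one measured phasor cannot locate a forcing source. These results do not decide whether a nonlinear controller can damp a mode without amplifying any credible disturbance.

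This paper answers that question for linearized models with an undamped mode and bounded signals. The main result, Theorem 1, is a necessary and sufficient rank condition at the modal frequency for damping with arbitrarily small excess energy. In lossless swing networks where every machine takes part in the mode, a local frequency measurement that observes the mode meets the condition for single-machine disturbances. This includes the undamped model of [1], so the energy trade-off found there is a consequence of linear control. What remains for all controllers is a logarithmic delay, which we bound below using the pole-zero separation. We also show that open RHP zeros impose a trade-off on peaks that no controller avoids.

The construction risks only a fraction of the benefit earned so far. This idea comes from prediction without loss and coin betting [10], [11], has been used in online control [12], and resembles time-domain passivity control [13]. In those works the benefit is observed. Here it must be certified from a measurement that does not reveal the disturbance. We also use flat-output parametrization [14], the link between zeros and undetectable inputs [15], [16], and a limiter in the spirit of [17].

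Section II states the problem. Section III treats general linear models, Section IV specializes to swing equations, and Section V gives conclusions.

## II. Linearized Power System Model

This section introduces a model class that covers classical and detailed machine models, with frequency, power flow or voltage sensors. It then defines the performance requirements and the relevant zeros.

### A. State-Space Representation

Consider the real system

$$
\dot x=Ax+bu+F_\sigma d+n_x,\qquad y=Cx+Du+H_\sigma d+n_y,\qquad z=c^\top x. \tag{1}
$$

The input $u$ and the performance variable $z$ are scalar. The measurement $y$ and the disturbance $d$ may be vectors. The *contingency* $\sigma$ belongs to a finite list and specifies where $d$ acts. The signal $n=(n_x,n_y)$ collects background load variations and sensor noise.

The mode to be damped is a simple eigenvalue $j\Omega$ of $A$, with $\Omega>0$. Let $v$ and $\ell$ be its right and left eigenvectors. We assume $\ell^Hb\ne0$ and $c^\top v\neq0$, and normalize so that $c^\top v=\ell^Hv=1$.

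A *scenario* consists of $\sigma$, $x(0)$ and measurable signals $d,n$, all unknown to the controller. Let $x^\circ,y^\circ,z^\circ$ denote its response when $u=0$. The scenario is *$\mu$-admissible* on $[0,t]$ if

$$
|x^\circ|\le1,\qquad |d|\le1,\qquad |n|\le\mu\qquad\text{on }[0,t].
$$

Any other finite bounds on $x^\circ$ and $d$ reduce to these by scaling.

The difference $y-y^\circ$ is a known causal function of $u$. We therefore define a *controller* as any causal map from $y^\circ$ to a locally integrable $u$. Every deterministic causal feedback from $y$ with a unique closed-loop solution defines such a map. We write $w=z-z^\circ$ for the effect of the control, which depends only on $u$.

### B. Disturbance Amplification and Damping

**Definition 1 (Safe Control).** A controller is *$\varepsilon$-safe at noise level $\mu$* if

$$
\int_0^t z^2\,ds\le\int_0^t (z^\circ)^2\,ds+\varepsilon \tag{2}
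$$

for every $t$ and every scenario that is $\mu$-admissible on $[0,t]$. It is *$\varepsilon$-peak-safe* if, instead,

$$
|z(t)|\le\max_{s\le t}|z^\circ(s)|+\varepsilon. \tag{3}
$$

When no noise level is stated, $\mu=0$.

Inequality (2) is a time-domain form of the requirement in [1] that the disturbance response ratio be at most one. The allowance $\varepsilon$ does not grow with time.

**Definition 2 (Halving Time).** The *test oscillation* of amplitude $a$ is the scenario with $d=0$, $n=0$ and $x^\circ=a\operatorname{Re}(ve^{j\Omega t})$, so that $z^\circ=a\cos\Omega t$. The *halving time* of a controller is the least time after which $|z|\le a/2$ in this scenario. It is infinite if there is no such time.

Suppose that $t/2$ exceeds the halving time and is a multiple of $2\pi/\Omega$. The triangle inequality in $L^2[t/2,t]$ gives

$$
\int_0^t w^2\,ds\ge\Big(\frac1{\sqrt2}-\frac12\Big)^2\frac{a^2t}{2}\ge\frac{a^2t}{48}. \tag{4}
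$$

### C. Hidden Zeros

**Definition 3 (Masking).** Let

$$
P_\sigma(s)=\begin{bmatrix}sI-A&-F_\sigma\\ C&H_\sigma\end{bmatrix}.
$$

A number $\lambda\in\mathbb C$ is a *hidden zero* if, for some $\sigma$, the kernel of $P_\sigma(\lambda)$ contains a vector $(\xi,\nu)$ with $c^\top\xi=1$. The mode is *masked* if $j\Omega$ is a hidden zero.

A hidden zero gives a motion $(x,d)=(\xi,\nu)e^{\lambda t}$ that appears in $z$ but not in $y$. The mode is unmasked exactly when $[c^\top\ 0]$ lies in the row space of $P_\sigma(j\Omega)$ for every $\sigma$.

## III. Sensor Feedback Limitations for Nonlinear Controllers

We first bound how fast a safe controller can act. We then construct a controller that attains this order when the mode is unmasked, which gives the main result. Peaks are considered last.

### A. Feedback Limitations — Pole-Zero Separation

**Proposition 1.** *Let $\lambda$ be a hidden zero with $\operatorname{Re}\lambda\ge0$ and vector $(\xi,\nu)$. Put $\Delta=|\lambda-j\Omega|$ and $\rho=1/\max(2|\xi|,|\nu|)$, and let $0<a\le\min(\rho/2,\,1/(2|v|))$. On the test oscillation, every $\varepsilon$-safe controller satisfies*

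$$
\int_0^t w^2\,ds\le\varepsilon\,e^{2a\Delta t/\rho},\qquad t\ge0. \tag{5}
$$

*If the controller is linear, possibly time-varying, then for all small $\varepsilon$ its halving time is at least $c_0/\varepsilon$. Here $c_0>0$ depends only on the model and $a$.*

*Proof:* Fix $t$ and $\beta\in\mathbb C$ with $|\beta|=\rho$. Add the motion $\operatorname{Re}(\beta(\xi,\nu)e^{\lambda(s-t)})$ to the test oscillation. The new scenario is admissible on $[0,t]$. It has the same $y^\circ$, and hence the same $w$. Define

$$
p(t)=\int_0^t w(s)e^{\lambda(s-t)}ds,\qquad p_0(t)=\int_0^t w(s)e^{j\Omega(s-t)}ds.
$$

Apply (2) to the new scenario and maximize over the phase of $\beta$. With $z^\circ=a\cos\Omega s$, this gives

$$
\int_0^t(w^2+2z^\circ w)\,ds+2\rho|p(t)|\le\varepsilon. \tag{6}
$$

Differentiation shows that $(p_0-p)'=-j\Omega(p_0-p)+(\lambda-j\Omega)p$. Therefore

$$
\Big|\int_0^tz^\circ w\,ds\Big|\le a|p_0(t)|\le a|p(t)|+a\Delta\int_0^t|p|\,ds. \tag{7}
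$$

Since $2a\le\rho$, (6) and (7) yield

$$
\int_0^tw^2\,ds+\rho|p(t)|\le\Phi(t):=\varepsilon+2a\Delta\int_0^t|p|\,ds.
$$

Thus $\dot\Phi\le2a\Delta\Phi/\rho$, and (5) follows.

Now let the controller be linear, with finite halving time. Take the smallest $t$ allowed in (4), and let $\varepsilon\le 4\pi a^2/\Omega\le a^2t$. Scaling the test amplitude by $\vartheta=\sqrt{\varepsilon/(a^2t)}\le1$ scales $w$ and $p$ by $\vartheta$. Since $w^2+2z^\circ w\ge-a^2$, inequality (6) for the scaled oscillation gives

$$
2\rho\vartheta|p(s)|\le\varepsilon+\vartheta^2a^2t=2\varepsilon,\qquad s\le t.
$$

Insert this in (7), and use (4) and (6):

$$
\frac{a^2t}{48}\le\varepsilon+\frac{2a^2}{\rho}(1+\Delta t)\sqrt{\varepsilon t}.
$$

Dividing by $t\ge4\pi/\Omega$ shows that $\varepsilon t$ is bounded below by a positive constant for small $\varepsilon$. The halving time is at least $t/2-2\pi/\Omega$. ∎

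### B. Filtering and Actuation at the Modal Frequency

Fix a smooth function $\varphi:\mathbb R\to[0,1]$, supported in $[0,2]$, with $\varphi(s)+\varphi(s+1)=1$ on $[0,1]$. For $T\ge1$ and $r=0,1,\dots$, define overlapping windows and phasors by

$$
I_r=[rT,(r+2)T],\qquad\varphi_r(t)=\varphi(t/T-r),\qquad\langle f\rangle_r=\frac2T\int\varphi_rfe^{-j\Omega t}dt.
$$

Note that $\int\varphi_r\,dt=T$. In this subsection and the next, constants in $O(\cdot)$ depend only on the model and $\varphi$.

**Lemma 1 (Filtering).** *Suppose that the mode is unmasked. Then $Cv\ne0$, and there is a constant $K_0$ such that*

$$
|\langle z^\circ\rangle_r-\alpha|\le K_0\big(T^{-1}+|\langle y^\circ\rangle_r-\alpha Cv|\big) \tag{8}
$$

*for all $\alpha\in\mathbb C$ and all scenarios that are $T^{-2}$-admissible up to the end of $I_r$.*

*Proof:* If $Cv=0$, the vector $(v,0)$ would mask the mode. Integration by parts gives $\langle\dot x^\circ\rangle_r=j\Omega\langle x^\circ\rangle_r+O(1/T)$. Hence

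$$
P_\sigma(j\Omega)\begin{bmatrix}\langle x^\circ\rangle_r-\alpha v\\ \langle d\rangle_r\end{bmatrix}
=\begin{bmatrix}0\\ \langle y^\circ\rangle_r-\alpha Cv\end{bmatrix}+O(1/T). \tag{9}
$$

For each of the finitely many $\sigma$, some row vector times $P_\sigma(j\Omega)$ equals $[c^\top\ 0]$. Multiplying (9) by this vector gives (8). ∎

One phasor of $z^\circ$ can thus be certified without knowing the contingency.

**Lemma 2 (Actuation).** *For each $\gamma\in\mathbb C$ and each $r$, there is an input of size $O(|\gamma|/T)$, supported in $I_r$, whose zero-state response is supported in $I_r$ and equals*

$$
-\varphi_r\operatorname{Re}(\gamma ve^{j\Omega t})+O(|\gamma|/T).
$$

*Proof:* Let $\chi(s)=\det(sI-A)$ and $B(s)=\operatorname{adj}(sI-A)b$, so that $(sI-A)B(s)=\chi(s)b$. Because the eigenvalue is simple, $B(j\Omega)=b_1v$ with $b_1=\chi'(j\Omega)\ell^Hb\ne0$. Put $f=-\varphi_r\operatorname{Re}(\gamma e^{j\Omega t}/b_1)$. The input $\chi(d/dt)f$ produces the state $B(d/dt)f$. In Leibniz' rule, every term with a derivative of $\varphi_r$ is $O(|\gamma|/T)$. The remaining terms are given by $\chi(j\Omega)=0$ and $B(j\Omega)=b_1v$. ∎

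We call this input the *pulse* $\gamma$ on $I_r$. It leaves no trace in any mode after its window closes.

### C. Achievable Performance — Output Energy

**Proposition 2.** *Suppose that the mode is unmasked. There is a constant $K$, depending only on the model, such that for all $T\ge1$ and $0<\varepsilon\le1$ one controller has the following properties.*

1. *It is $\varepsilon$-safe at noise level $T^{-2}$, and $|u|\le K/T$ while the scenario is $T^{-2}$-admissible.*

2. *Let the scenario be $T^{-2}$-admissible for all time, with $d$ constant after some time $t_0$. Let*
$$
x_\Omega=2\operatorname{Re}\big(v\ell^H(x^\circ+F_\sigma d/(j\Omega))\big)
$$
*be the uncontrolled oscillation of the mode. Then*
$$
|x(t)-(x^\circ(t)-x_\Omega(t))|\le K/T \tag{10}
$$
*for all $t\ge t_0$ outside a set of length at most $T_\varepsilon=KT^2\ln(2(T+t_0)/\varepsilon)$. If $n_x=0$, then (10) holds for all $t\ge t_0+T_\varepsilon$.*

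*Proof:* The controller uses constants $K_1,K_2,K_3\ge1$, chosen below. The choices of $K_1$ and $K_3$ do not depend on each other or on $K_2$.

*The controller.* Define the amplitude estimate

$$
\hat\alpha_r=(Cv)^H\langle y^\circ\rangle_r/|Cv|^2.
$$

For $r\ge2$, let $\varepsilon_r=\varepsilon/(r(r-1))$, so that $\sum_r\varepsilon_r=\varepsilon$. Even and odd windows keep separate budgets $E_r$, starting from $E_2=\varepsilon_2$ and $E_3=\varepsilon_3$.

At time $rT$, $r\ge2$, the window $I_{r-2}$ has just closed. Apply on $I_r$ the pulse

$$
\gamma_r=\begin{cases}0,&|\hat\alpha_{r-2}|<K_2/T,\\[1mm]
\hat\alpha_{r-2}\min\Big(1,\dfrac{E_r}{K_3T|\hat\alpha_{r-2}|}\Big),&\text{otherwise.}\end{cases} \tag{11}
$$

Overlapping pulses are added. When $I_r$ closes, test whether

$$
|\langle y^\circ\rangle_r-\hat\alpha_{r-2}Cv|\le K_1/T. \tag{12}
$$

If so, set $E_{r+2}=E_r+|\gamma_r|$. Otherwise set $E_{r+2}=\varepsilon_{r+2}$. By induction, $E_r\ge\varepsilon_r$.

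*Safety.* Let the scenario be admissible on $[0,t]$. Every pulse started by time $t$ has $|\gamma_r|\le|\hat\alpha_{r-2}|=O(1)$, so Lemma 2 gives the bound on $u$.

Let $s_r$ denote the sinusoid with phasor $\gamma_r$ and frequency $\Omega$. By Lemma 2,

$$
w=-\sum_r\varphi_rs_r+O(1/T)\sum_r|\gamma_r|\mathbf 1_{I_r}.
$$

Since $\sum_r\varphi_r\le1$, we have $(\sum_r\varphi_rs_r)^2\le\sum_r\varphi_rs_r^2$. Thus, for a constant $K'$,

$$
z^2-(z^\circ)^2\le\sum_rf_r,\qquad f_r=\varphi_r(s_r^2-2z^\circ s_r)+\frac{K'|\gamma_r|}{T}\mathbf 1_{I_r}.
$$

As $f_r=O(|\gamma_r|)$ on $[0,t]$, we can choose $K_3$ so that

$$
\int_0^t|f_r|\,ds\le K_3T|\gamma_r|\le E_r. \tag{13}
$$

Suppose that $I_r\subset[0,t]$, that (12) holds and that $\gamma_r\ne0$. Then $\gamma_r$ is a positive multiple of $\hat\alpha_{r-2}$, of no larger modulus. By (8) and (11),

$$
\begin{aligned}
\int f_r\,ds&=T\Big(\tfrac12|\gamma_r|^2-\operatorname{Re}(\bar\gamma_r\langle z^\circ\rangle_r)\Big)+O(|\gamma_r|)\\
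&\le|\gamma_r|\Big(-\tfrac12K_2+K_0(1+K_1)+O(1)\Big).
\end{aligned}
$$

Choose $K_2$ so that this is at most $-|\gamma_r|$. That bound is trivial if $\gamma_r=0$. If the test fails, use (13) instead. In every case, a completed window satisfies

$$
\int f_r\,ds\le E_r-E_{r+2}+\varepsilon_{r+2}.
$$

At most one window of each parity is unfinished at time $t$, and (13) applies to it. The sum over each parity telescopes, and the total is at most $\sum_r\varepsilon_r=\varepsilon$. This proves (2).

*Damping.* For $t\ge t_0$, put

$$
\alpha(t)=2\ell^H\big(x^\circ+F_\sigma d/(j\Omega)\big)e^{-j\Omega t}.
$$

Then $x_\Omega=\operatorname{Re}(\alpha ve^{j\Omega t})$ and $\dot\alpha=2\ell^Hn_xe^{-j\Omega t}=O(T^{-2})$.

Let $rT\ge t_0$. Since $d$ is constant, $\langle d\rangle_r=O(1/T)$. The matrix $j\Omega I-A$ is invertible on $\ker\ell^H$, so the first block row of (9) gives $\langle x^\circ\rangle_r=v\ell^H\langle x^\circ\rangle_r+O(1/T)$. Also, $\ell^H\langle x^\circ\rangle_r=T^{-1}\int\varphi_r\alpha\,dt+O(1/T)$. Hence, for $rT\le t\le(r+4)T$,

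$$
\langle y^\circ\rangle_r=\alpha(t)Cv+O(1/T),\qquad\hat\alpha_r=\alpha(t)+O(1/T). \tag{14}
$$

We can therefore choose $K_1$ so that (12) holds whenever $(r-2)T\ge t_0$. From here on, consider only these windows. Within each parity their budgets never decrease.

Call a window *limited* if $\gamma_r\notin\{0,\hat\alpha_{r-2}\}$. On a window that is not limited, (11) and (14) give $\gamma_r=\alpha(t)+O(1/T)$. By Lemma 2 and $\sum_r\varphi_r=1$, (10) holds at every $t\ge t_0+4T$ that lies in no limited window.

A limited window has $E_r=O(T)$ and multiplies its budget by $1+1/(K_3T)$. The first budget of each parity is at least $\varepsilon/(t_0/T+5)^2$. There are thus $O(T\ln(2(T+t_0)/\varepsilon))$ limited windows, each of length $2T$.

Finally, let $n_x=0$, so that $\alpha$ is constant. If some window has $|\hat\alpha_{r-2}|<K_2/T$, then $\alpha$ and all the pulses are $O(1/T)$, and (10) holds from $t_0+4T$. Otherwise, consider the first window of each parity that is not limited. It occurs within the count above. From that window on, $E_r/(K_3T)\ge|\alpha|-O(1/T)$, so $\gamma_r=\alpha+O(1/T)$. ∎

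We can now state the main result.

**Theorem 1.** *Consider (1) under the assumptions of Section II, and fix a sufficiently small $a>0$. Let $T^*(\varepsilon)$ be the infimum of the halving times of all $\varepsilon$-safe controllers.*

1. *If the mode is masked, then $T^*(\varepsilon)=\infty$ for every $\varepsilon>0$.*
2. *If the mode is unmasked, then $T^*(\varepsilon)$ is finite for every $\varepsilon>0$, and $T^*(\varepsilon)=O(\ln(1/\varepsilon))$ as $\varepsilon\to0$.*
3. *If the mode is unmasked and there is a hidden zero in the closed RHP, then $T^*(\varepsilon)=\Theta(\ln(1/\varepsilon))$. For small $\varepsilon$, every linear $\varepsilon$-safe controller has halving time at least $c_0/\varepsilon$.*

*The constants depend on the model and $a$.*

*Proof:* In case 1, (5) with $\Delta=0$ gives $\int_0^\infty w^2ds\le\varepsilon$. A finite halving time would contradict (4).

In case 2, apply Proposition 2 with $t_0=0$ and $T=\max(1,2K|c|/a)$. The test oscillation has $x_\Omega=x^\circ$, so (10) gives $|z|\le a/2$ after $T_\varepsilon$.

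In case 3, combine (4) and (5) at the smallest $t$ allowed in (4). Since $t\ge4\pi/\Omega$,

$$
t\ge\frac{\rho}{2a\Delta}\ln\frac{\pi a^2}{12\Omega\varepsilon},
$$

and the halving time is at least $t/2-2\pi/\Omega$. The linear bound is part of Proposition 1. ∎

**Remark 1 (Several Outputs).** Up to the normalization of $v$, the controller depends on $z$ only through $K_2$ and $K_3$, and both may be increased. One controller is therefore $\varepsilon$-safe for any finite list of outputs in which the mode is visible and unmasked.

**Remark 2 (First Swing).** Suppose that $y^\circ=0$ until an event at time $t_1$. Until then the budgets are at most $\varepsilon$, and each later update at most doubles them. Hence $|u(t)|=O(\varepsilon2^{(t-t_1)/T})$, whatever signal is measured. On any fixed interval after the event, the input tends to zero with $\varepsilon$, even if the actual grid is nonlinear.

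### D. Feedback Limitations — Output Peak

Peaks are more demanding than energy, and here the half-plane of the zeros matters. RHP zeros are reported for the four-machine benchmark in [1].

**Proposition 3.**

1. *Suppose that there is a hidden zero in the open RHP. For all sufficiently small $a$, every $\varepsilon$-peak-safe controller has $|w(t)|\le\varepsilon$ at all times on the test oscillation.*

2. *Suppose that every $P_\sigma(s)$ has full column rank in the closed RHP. Let $z$ be a modal angle, meaning that the transfer function from $u$ to $z$ is $b_2/(s^2+\Omega^2)$ with $b_2\ne0$. For each $\varepsilon>0$, some controller achieves $|z(t)|\le|z^\circ(t)|+\varepsilon$ in every scenario that is $0$-admissible on $[0,t]$. If the scenario stays admissible and $d$ eventually vanishes, then eventually $|z|\le\varepsilon$. The input bound may depend on $\varepsilon$.*

*Proof:* 1) Write the zero as $\lambda=\lambda_1+j\lambda_2$. Fix $t$, and take $\beta=\pm\rho$ in the proof of Proposition 1. Put $\tilde z(s)=\pm a\cos\Omega s$. At time $t-\tau$, the modified uncontrolled output is $\pm e(\tau)$, where

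$$
e(\tau)=\tilde z(t-\tau)+\rho e^{-\lambda_1\tau}\cos\lambda_2\tau.
$$

If $2a\le\rho(1-e^{-2\lambda_1/\Omega})$, concavity gives

$$
\tilde z(t-\tau)-\tilde z(t)\le a\min(\Omega\tau,2)\le\rho(1-e^{-\lambda_1\tau}).
$$

Thus $e(\tau)\le e(0)$. Since $\sup_{\tau\ge0}(-e^{-\lambda_1\tau}\cos\lambda_2\tau)<1$, we also have $-e(\tau)\le\rho-a\le e(0)$ for small $a$. The running peak is therefore $e(0)$, attained at time $t$. Now (3) gives $\pm w(t)\le\varepsilon$ for both signs.

2\) The rank condition makes $(C,A)$ detectable. Choose $G$ with $A-GC$ Hurwitz, and run the observer

$$
\dot{\hat x}=A\hat x+G\tilde y,\qquad\tilde y=y^\circ-C\hat x,\qquad\hat x(0)=0.
$$

In admissible scenarios, the error $\tilde x=x^\circ-\hat x$ is uniformly bounded and Lipschitz. It satisfies

$$
\dot{\tilde x}=A\tilde x+F_\sigma d-G\tilde y,\qquad\tilde y=C\tilde x+H_\sigma d.
$$

Put $R(t)=e^{-t}+\int_0^te^{s-t}|\tilde y|^2ds$. We claim that for each $\eta>0$ there is an $R_0>0$ such that $R(t)\le R_0$ implies $|\tilde x(t)|\le\eta$.

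If not, take counterexamples with a common $\sigma$ and $R(t)\to0$, and shift each time $t$ to zero. The Arzelà–Ascoli theorem and weak-* compactness give a bounded limit $(\tilde x,d)$ on $(-\infty,0]$, with $\tilde y=0$ and $\tilde x(0)\ne0$. Its transform $V(s)=\int_{-\infty}^0(\tilde x,d)e^{-st}dt$ is analytic for $\operatorname{Re}s<0$ and satisfies

$$
P_\sigma(s)V(s)=(-\tilde x(0),0).
$$

By the Smith form, $P_\sigma$ has a rational left inverse with no poles in the closed RHP. So $V$ is rational with no poles, that is, a polynomial. It tends to zero as $s\to-\infty$, so $V=0$ and $\tilde x(0)=0$. This contradiction proves the claim.

Let $g$ be the indicator of $\{t\ge0:R(t)\le R_0\}$, and let $h$ be a smooth probability density supported in $[0,\eta]$. Set

$$
w=-h*(g\,c^\top\hat x),\qquad u=(\ddot w+\Omega^2w)/b_2.
$$

Since $z^\circ$ is uniformly Lipschitz, $z=(1-h*g)z^\circ+O(\eta)$. Choose $\eta$ so that the last term is at most $\varepsilon$. After $d$ vanishes, $\tilde x$, $\tilde y$ and $R$ tend to zero, so eventually $h*g=1$. ∎

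## IV. Power System Sensor Requirements

We now evaluate the masking condition for swing networks. We then return to the two-machine model of [1], whose imaginary-axis zeros fall between the two cases of Proposition 3.

### A. Multi-Machine System — Frequency Measurements

Consider $N\ge2$ machines with

$$
M\ddot\delta+L\delta=b_0u+d,\qquad y=\Gamma\dot\delta,\qquad z=\psi^\top M\dot\delta.
$$

Here $M$ is positive diagonal, $L$ is the Laplacian of a connected network, and $\Gamma\in\mathbb R^{m\times N}$. A bus frequency is one row of $\Gamma$, up to a known term due to $u$. The mode shape $\psi$ satisfies $L\psi=\Omega^2M\psi$ for a simple eigenvalue $\Omega^2>0$, and $\psi^\top b_0\ne0$. The state consists of the speeds and the angles modulo a common shift.

A contingency $\sigma$ is a set of machines on which $d$ is supported. By Definition 3, $\lambda\ne0$ is a hidden zero if and only if, for some $\sigma$ and $\xi\in\mathbb C^N$,

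$$
(\lambda^2M+L)\xi\ \text{ is supported in }\sigma,\qquad\Gamma\xi=0,\qquad\psi^\top M\xi\ne0. \tag{15}
$$

**Proposition 4.** *Suppose that $\psi$ has no zero entry and that the contingencies are all sets of $k$ machines, $1\le k\le N$.*

1. *For $\Gamma$ outside a proper algebraic subset of $\mathbb R^{m\times N}$, the mode is unmasked if and only if $m\ge k$.*
2. *If $m=k=1$, the mode is unmasked if and only if $\Gamma\psi\ne0$.*
3. *Let $m=k=1$. If, for some machine $i$, $\Gamma_i\ne0$ and $\Gamma(s^2M+L)^{-1}e_i$ has $2N$ poles counted with multiplicity, then there is a hidden zero in the closed RHP.*

*Proof:* Let $\mathcal X_\sigma$ be the space of vectors $\xi$ for which $(L-\Omega^2M)\xi$ is supported in $\sigma$. The matrix $L-\Omega^2M$ has kernel spanned by $\psi$ and range $\{d:\psi^\top d=0\}$. The vectors in this range supported in $\sigma$ form a space of dimension $k-1$. Hence $\mathcal X_\sigma$ has dimension $k$, has a real basis, and contains $\psi$. In particular, the functional $\psi^\top M$ is nonzero on it.

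By (15), the mode is unmasked exactly when, on every $\mathcal X_\sigma$, this functional is a combination of the rows of $\Gamma$. If $m\ge k$, generic rows span the dual of $\mathcal X_\sigma$. If $m<k$, generic rows together with $\psi^\top M$ are independent on $\mathcal X_\sigma$. Each statement fails only where a nonzero polynomial in $\Gamma$ vanishes, and there are finitely many $\sigma$. This proves 1. For $k=1$, $\mathcal X_\sigma$ is spanned by $\psi$, which proves 2.

In case 3, the numerator is an even polynomial of degree $2N-2$, coprime with $\det(s^2M+L)$. It has a root $\lambda\notin\{0,\pm j\Omega\}$ with $\operatorname{Re}\lambda\ge0$. The vector $\xi=(\lambda^2M+L)^{-1}e_i$ satisfies (15), because $(\lambda^2+\Omega^2)\psi^\top M\xi=\psi_i\ne0$. ∎

If $m=k=1$ and $\Gamma\psi\ne0$, the proof shows that each $P_\sigma(j\Omega)$ has a trivial kernel. By Remark 1, one local controller is then $\varepsilon$-safe for all rotor angle differences in which the mode appears.

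**Example 1.** Take two equal machines and a bus strictly between them, away from the electrical midpoint. Then $\psi=(1,-1)^\top$ and $\Gamma=\frac12(1+\kappa,\,1-\kappa)$, with $0<|\kappa|<1$.

- If either machine may be disturbed, but not both, case 3 of Theorem 1 applies.
- If both may be disturbed together, then $\mathcal X_\sigma=\mathbb C^2$ and the mode is masked.
- If the sensor is replaced by the rate of change of tie-line power, then $\Gamma\propto(1,-1)$. The mode is unmasked even when both machines are disturbed. This agrees with the simulations in [1].

### B. Two-Machine System — Local Measurement $y=\theta$

Let $z=\delta_1-\delta_2$ and $\bar\delta=(\delta_1+\delta_2)/2$. With powers divided by the machine inertia, the undamped model of [1] is

$$
\ddot z+\Omega^2z=d_1-d_2+\kappa u,\qquad2\ddot{\bar\delta}=d_1+d_2+u,\qquad y=\bar\delta+\tfrac\kappa2z+Du. \tag{16}
$$

Here $\kappa=(X_2-X_1)/(X_1+X_2)$, where $X_i$ is the reactance from machine $i$ to the control bus. Proposition 1 relied on an unknown initial state. If the initial state is known, both the allowance $\varepsilon$ and the signal bounds can be removed.

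**Proposition 5.** *Let (16) start at rest, with $0<|\kappa|<1$, exact measurement and no input limit. There is one controller that satisfies both (2) and (3) with $\varepsilon=0$, at all times, for every locally bounded disturbance with $d_1\equiv0$ or $d_2\equiv0$. If the disturbance eventually vanishes, then $z=0$ and $u=0$ after a finite time.*

*Proof:* Extend all signals by zero to $t<0$.

*The controller.* Define $z_1,z_2$ from rest by

$$
(1+\kappa)\ddot z_1+\Omega^2z_1=2\ddot y^\circ,\qquad(1-\kappa)\ddot z_2+\Omega^2z_2=-2\ddot y^\circ. \tag{17}
$$

Eliminating the disturbance from (16) shows that $z^\circ=z_i$ if machine $i$ is the disturbed one. Define also

$$
\hat z(t)=\frac{y^\circ(t)-2y^\circ(t-\pi/\Omega)+y^\circ(t-2\pi/\Omega)}{2\kappa},\qquad
\zeta=\frac{(z_1+z_2)\max(z_1z_2,0)^3}{(1+z_1^2+z_2^2)^3}.
$$

The limiter $\zeta$ is a $C^2$ function of $(z_1,z_2)$. It is nonzero exactly when $z_1z_2>0$, and it then has their common sign. Moreover, $|\zeta|\le\min(|z_1|,|z_2|)$. Thus

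$$
z_i^2-(z_i-\zeta)^2\ge\zeta^2,\qquad i=1,2. \tag{18}
$$

Let $Q_i$ be the convolution of $\max_{s\le t}z_i(s)^2$ with a smooth probability density supported in $[0,1]$. It never exceeds this running maximum and has the same limit. Let $S$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set

$$
\begin{aligned}
w&=-g\hat z-(1-g)\zeta,\\
g&=\prod_{i=1}^2S\Big(\frac{E_i}{\sqrt{1+t}}\Big)\,S\big((1+t)[Q_i-(z_i-\hat z)^2]\big),\\
\dot E_i&=z_i^2-(z_i+w)^2,\qquad E_i(0)=0.
\end{aligned}
$$

The right-hand side of the last equation is locally Lipschitz in $(E_1,E_2)$ and bounded on bounded time intervals, so there is a unique global solution. The signals $z_i$, $\hat z$, $\zeta$, $g$ and $w$ have locally Lipschitz first derivatives, and $w(0)=\dot w(0)=0$. Therefore $u=(\ddot w+\Omega^2w)/\kappa$, with derivatives taken from the left, is causal and gives $z=z^\circ+w$.

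*Safety.* Whenever $E_i\le0$, we have $g=0$, and then $\dot E_i\ge0$ by (18). Hence $E_i\ge0$ at all times, which gives (2). Next,

$$
z_i+w=g(z_i-\hat z)+(1-g)(z_i-\zeta). \tag{19}
$$

Here $|z_i-\zeta|\le|z_i|$, and $g>0$ only if $(z_i-\hat z)^2<Q_i$. This gives (3).

*Damping.* After the disturbance ends, $\bar\delta^\circ$ is affine and $z^\circ$ is a sinusoid of frequency $\Omega$ and some amplitude $a$. One period later, $\hat z=z^\circ$. Moreover, $z^\circ$ solves both equations in (17). So $z_i=z^\circ+e_i$, where $e_i$ is a sinusoid of frequency $q_i$, with $\Omega/q_1=\sqrt{1+\kappa}$ and $\Omega/q_2=\sqrt{1-\kappa}$. Neither ratio is an integer, and at least one $e_i$ is zero.

If $a=0$, then $\hat z=\zeta=w=0$ and we are done. Let $a>0$.

We first show that $\sup|z_i|$ exceeds the amplitude of $e_i$. This is clear if $e_i=0$. Otherwise, at the $l$th extremum of $e_i$,

$$
z^\circ\operatorname{sgn}e_i=a\cos\big(\vartheta+l\pi(1+\Omega/q_i)\big)
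$$

for some phase $\vartheta$. This sequence has mean zero and mean square $a^2/2$, so it takes a positive value, which proves the claim. Consequently $Q_i-e_i^2$ is eventually bounded below by a positive constant, and the factors of $g$ containing $Q_i$ eventually equal one.

Since $\dot E_i$ is bounded, it follows that $\dot g=O(t^{-1/2})$. By convexity, (18) and (19) give

$$
\dot E_i\ge g\big((z^\circ)^2+2z^\circ e_i\big)+(1-g)\zeta^2.
$$

The function $(z^\circ)^2+2z^\circ e_i$ is almost periodic with mean $a^2/2$. The function $\zeta^2$ is almost periodic and nonnegative. It is not identically zero: since $\Omega/q_i$ is not an integer, there is a time at which $e_1=e_2=0$ and $z^\circ\ne0$. Its mean is therefore positive.

The averages of an almost periodic function converge uniformly in the starting time. Hence there are $\tau,c_1>0$ such that each of these functions has integral at least $c_1$ over every late interval of length $\tau$. On such an interval $g$ varies by $O(t^{-1/2})$, so

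$$
E_i(t+\tau)-E_i(t)\ge c_1-O(t^{-1/2}).
$$

Both $E_i$ grow linearly, so eventually $g=1$. Then $w=-z^\circ$, which gives $z=0$ and $u=0$. ∎

**Remark 3.** This controller differentiates the measurement, and we claim no robustness for it. It shows that the amplification in [1, Proposition 5] can be avoided entirely, in the same undamped model and for the same disturbance locations. The controller of Proposition 2 is the one that tolerates noise and input limits.

## V. Conclusions

For a known linear model with a simple undamped mode and bounded signals, one rank condition at the modal frequency decides whether small oscillations can be damped with arbitrarily small excess output energy. Other hidden zeros in the closed RHP cost a delay that is logarithmic in the allowance, which is exponentially shorter than linear control permits. In the swing networks of Section IV, the number of generic sensors needed equals the number of machines that may be disturbed together, independently of network size.

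The results identify three reasons for adding measurements: simultaneous disturbances that mask the mode, the need to act during the first swings, and peak limits in the presence of hidden zeros in the open RHP.

The constants have not been optimized, and no simulation study is included. Apart from Remark 2, the results concern linearized dynamics. They do not determine the region of attraction or the critical clearing time of a nonlinear grid.
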